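# Sufficient Conditions with a Stability Guarantee for Linearly Constrained Separable Concave Minimization, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Rosen gave a polynomial time test that can prove a vertex of a polytope to be a global minimum of a separable concave function. Weaker sufficient conditions are given here, together with a quantitative converse. Call a vertex $\rho$-stable if it remains optimal when the deviation of the objective from its tangent plane is multiplied by $\rho$. For $n$ nonlinear variables and $m$ constraints other than bounds, put $s=\min\{m,n\}$ and $E=s\log(4n/s)$. Suppose that the data are rational, of length $N$, and that the terms can be evaluated exactly in polynomial time. For fixed $\varepsilon,\kappa>0$, a polynomial time test accepts only global minima, accepts whatever the earlier test accepts, and accepts every $(1+\varepsilon)\lceil \kappa E/\log N\rceil$-stable vertex. The earlier test has no finite guarantee of this kind. Under the nondeterministic exponential time hypothesis, no sufficient conditions verifiable in polynomial time improve the order of this guarantee for the general separable problem.

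**Key words.** Global minimization, sufficient conditions, stability, computational complexity.

## 1. Introduction

The subject of this paper is the recognition of a solution to the problem

$$\operatorname*{global\,min}_{(x,y)\in\Omega}\ \psi(x,y)=\sum_{i=1}^n\varphi_i(x_i)+d^ty. \tag{GP}$$

Here $x\in\mathbf R^n$, $y\in\mathbf R^p$, and each $\varphi_i:\mathbf R\to\mathbf R$ is concave. The nonempty polytope $\Omega$ is described by $m\ge1$ rows $A_1x+A_2y\le b$ and by bounds on individual variables. Bounds are not counted in $m$. A term defined only on a closed interval can be replaced near each end by a short chord, extended linearly, without changing $\psi$ at any vertex.

Phillips and Rosen (1993) observed that branch and bound often finds the optimal vertex early and spends its remaining effort proving optimality. Their Theorem 1 shows that a vertex is optimal if it minimizes each of up to $2^n$ linear functions built from secants. Their Theorem 2 gives a polynomial time test based on reduced costs. Illés and Nagy (2005) obtained a similar criterion by sensitivity analysis. Other tests come from the concavity cut of Tuy (1964) and, for quadratic objectives, from exactness of the reformulation-linearization (RLT) relaxation (Sherali and Tuncbilek 1995; Qiu and Yıldırım 2023).

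The experiments of Phillips and Rosen suggest that such a test should succeed when the linear part of the objective dominates. To make this precise, write $z=(x,y)$, let $z'=(x',y')$ be a vertex, and fix a supergradient $c_i$ of $\varphi_i$ at $x_i'$. Put

$$L(z)=c^t(x-x')+d^t(y-y'),\qquad D_i(x_i)=\varphi_i(x_i')+c_i(x_i-x_i')-\varphi_i(x_i),$$

and $D=\sum_iD_i$. Each $D_i$ is convex and nonnegative, and $\psi(z)-\psi(z')=L(z)-D(x)$. Call $z'$ **$\rho$-stable** if

$$L\ge\rho D\quad\text{on }\Omega .$$

Thus 1-stability is global optimality. A test is **sound** if it accepts only global minima. It has **guarantee $\rho$** if it accepts every $\rho$-stable vertex. These notions follow the stable instances of Bilu and Linial (2012) and the robust algorithms of Makarychev, Makarychev, and Vijayaraghavan (2014).

All logarithms are to base 2, and

$$s=\min\{m,n\},\qquad E=s\log(4n/s).$$

In statements about running time, the data, $z'$ and $c$ are rational and the input has length $N>n$. Each $\varphi_i$ is then assumed to take rational values at rational points, computable in polynomial time. The results are as follows.

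1. Both theorems of Phillips and Rosen are special cases of weaker sufficient conditions (Theorems 1 and 2).
2. For fixed $\varepsilon,\kappa>0$, these conditions give a sound polynomial time test with guarantee $(1+\varepsilon)\lceil\kappa E/\log N\rceil$. This is $O(\min\{m,\,1+n/\log N\})$. If $m$ is fixed or $n=O(\log N)$, the guarantee can be made $1+\varepsilon$. Any guarantee $\rho\ge2$ is obtainable in time $2^{O(E/\rho)}N^{O(1)}$ (Theorem 3 and its corollary).
3. Under the nondeterministic exponential time hypothesis, the order $E/\log N$ is best possible among all sufficient conditions verifiable in polynomial time, even if multipliers or other certificates are supplied. The exponent $E/\rho$ is also best possible up to a constant factor, provided that it grows regularly and exceeds a suitable multiple of $\log n$ (Theorem 4).

By comparison, the secant test, the concavity cut and RLT with a semidefinite constraint have no finite guarantee when applied once to the whole feasible region, even for $n=1$. The new test uses polynomially many linear programs in place of one.

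Several of its ingredients are known. Ranges are reduced by objective cutoffs, as in Ryoo and Sahinidis (1996). At a vertex the convex envelopes err in at most $s$ terms (Udell and Boyd 2016, sharpening Aubin and Ekeland 1976), which alone would lead to a guarantee of order $s$. Large and small terms are treated separately, as in knapsack approximation (Ibarra and Kim 1975; Frieze and Clarke 1984). Enumeration within the blocks of a partition follows Halldórsson (2000).

The closest earlier lower bounds concern independent sets, since the independence number is the maximum of $\sum_i\max\{0,2x_i-1\}$ over the edge relaxation. They exclude ratio $n^{1-\varepsilon}$ in polynomial time unless P = NP (Zuckerman 2007). Under an exponential time hypothesis, they also exclude large ratios $\rho\le n^{1/2-\varepsilon}$ in time $2^{n^{1-\varepsilon}/\rho^{1+\varepsilon}}$ (Chalermsook, Laekhanukit, and Nanongkai 2013). Bonnet, Lampis, and Paschos (2018) removed the loss in the exponent for a different problem, the longest induced path. Theorem 4 has no such loss and gives the joint dependence on $m$ and $n$.

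Section 2 develops the conditions, and Section 3 assembles them into a test. Section 4 bounds the errors made by the test and derives its guarantee. Section 5 contains an example, and Section 6 proves the lower bound.

## 2. Sufficient Conditions

Write $u^+=\max\{u,0\}$. For each of the $2n$ indices $j=(i,\pm)$, define

$$u_j=\pm(x_i-x_i'),\qquad f_j(u)=D_i(x_i'\pm u^+).$$

Each *term* $f_j$ is convex, nondecreasing and zero for $u\le0$, and $D=\sum_jf_j(u_j)$. Let $\Omega_\tau=\{z\in\Omega:L(z)\le\tau\}$. Every global minimum $z'$ satisfies

$$L\ge0\ \text{ on }\Omega,\qquad D=0\ \text{ on }\Omega_0. \tag{1}$$

Choose an integer $J\ge1$ such that every positive value of $L$ at a vertex lies in $[2^{-J},2^J]$. For rational data, Cramer's rule supplies a $J$ polynomial in $N$. The *levels* are the numbers $\tau=2^{1-J},\dots,2^J$, and the corresponding slabs are

$$S_\tau=\{z\in\Omega:\tau/2\le L(z)\le\tau\}.$$

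The following quantities are defined separately at each level. Let $[-\alpha_j,\beta_j]$ be the range of $u_j$ on $\Omega_\tau$. Since $z'\in\Omega_\tau$, we have $\alpha_j,\beta_j\ge0$. Put $F_j=f_j(\beta_j)$. Terms with $F_j=0$ vanish on $\Omega_\tau$ and are discarded. For the others put $a_j=F_j/\beta_j$, so that by convexity

$$f_j(u_j)\le a_ju_j^+\quad\text{on }\Omega_\tau. \tag{2}$$

Given a threshold $\eta>0$, call $j$ *light* if $0<F_j<\eta$ and *heavy* if $F_j\ge\eta$. Let $h$ be the number of heavy terms, and put $\omega=\eta\min\{s,h\}$. Let $\hat f_j(u)$ equal $f_j(u)$ if $f_j(u)\ge\eta$, and zero otherwise.

For comparison, Phillips and Rosen use a rectangle $R$ containing $x'$ and the $x$-part of a global minimum. Whenever their conditions are compared with those below, $R$ is first added to the bounds defining $\Omega$. This changes neither $m$ nor the optimal value. Let $\bar a_j$ be the slope of the secant of $f_j$ from $0$ to the corresponding end of $R$, with $\bar a_j=0$ if $x_i'$ lies at that end. Convexity gives $a_j\le\bar a_j$. When $x_i'$ is interior to its interval, their two cost coefficients for $x_i$ are $c_i+\bar a_{(i,-)}$ and $c_i-\bar a_{(i,+)}$. At an end, only the one for the inward side is used. Taking the least of their cost rows at each point, the hypothesis of their Theorem 1 gives

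$$L\ge\sum_j\bar a_ju_j^+\quad\text{on }\Omega. \tag{3}$$

**THEOREM 1.** *Suppose that (1) holds. Suppose also that at each level $\tau$ there are a threshold $\eta$ and a partition of the heavy terms into possibly empty blocks $H_1,\dots,H_g$ such that*

$$L(z)-\sum_{j\ \mathrm{light}}a_ju_j^+\ \ge\ g\sum_{j\in H_r}\hat f_j(u_j)+\omega\qquad(z\in S_\tau,\ r=1,\dots,g). \tag{4}$$

*Then $z'$ is a global minimum of (GP). These hypotheses hold whenever those of Theorem 1 of Phillips and Rosen do.*

*Proof.* Since $L-D$ is concave, it suffices to show that $D\le L$ at each vertex $z$ of $\Omega$. If $L(z)=0$, this follows from (1). Otherwise $z$ lies in some slab $S_\tau$.

Suppose that $j$ is heavy and $0<f_j(u_j)<\eta$. Then $0<u_j<\beta_j$, so the corresponding $x_i$ lies strictly between two feasible values, and hence strictly between its bounds. A vertex has at most $m$ variables strictly between their bounds, and each variable has at most one nonzero term. There are therefore at most $\min\{s,h\}$ such $j$. Together with (2), this gives

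$$D(x)\le\sum_{j\ \mathrm{light}}a_ju_j^++\sum_{j\ \mathrm{heavy}}\hat f_j(u_j)+\omega .$$

Averaging (4) over $r$ shows that the right side is at most $L(z)$.

For the last assertion, (3) implies $L\ge D\ge0$ and hence (1). Take $\eta>\max_jF_j$ at each level. No term is then heavy, $\omega=0$, and (4) follows from (3) because $a_j\le\bar a_j$. □

To test (4) by linear programming, the light terms are overestimated by concave functions and the heavy terms are rounded. Fix a basis at $z'$, that is, $n+p$ linearly independent constraints tight there, with slacks $\sigma_\nu(z)\ge0$. Write $u_j=\sum_\nu w_{j\nu}\sigma_\nu$, and define

$$\gamma_j(z)=F_j\,\frac{u_j+\alpha_j}{\alpha_j+\beta_j},\qquad q_j(z)=\min\Big\{\gamma_j(z),\ a_j\sum_\nu w_{j\nu}^+\sigma_\nu(z)\Big\}.$$

The affine function $\gamma_j$ agrees with both $f_j$ and $a_ju_j^+$ at the ends of $[-\alpha_j,\beta_j]$. Also $u_j^+\le\sum_\nu w_{j\nu}^+\sigma_\nu$. Hence

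$$0\le a_ju_j^+\le q_j\le\gamma_j\quad\text{on }\Omega_\tau. \tag{5}$$

Fix an integer $K\ge1$ and put

$$\theta=1+1/K,\qquad\delta=\eta/K,\qquad W=\lceil\tau/(g\delta)\rceil .$$

For each heavy $j$ and each integer $1\le l\le W$ with $l\delta\le F_j$, choose $t_j(l)$ such that

$$l\delta/\theta\le f_j(t_j(l))<l\delta. \tag{6}$$

A *pattern* for $H_r$ is a vector $k=(k_j)_{j\in H_r}$ of nonnegative integers with $k_j\delta\le F_j$ and $|k|=\sum_jk_j\le W$. Its value is

$$\Gamma(k)=\min\Big\{L(z)-\sum_{j\ \mathrm{light}}q_j(z):\ z\in S_\tau,\ \ u_j\ge t_j(k_j)\text{ whenever }k_j>0\Big\},$$

with $\Gamma(k)=+\infty$ if there is no feasible point. Since each $q_j$ is a minimum of two affine functions, this is a linear program.

**THEOREM 2.** *Suppose that (1) holds, and that at each level there are a threshold and a partition for which every pattern of every block satisfies*

$$\Gamma(k)\ge g\theta\delta|k|+\omega. \tag{7}$$

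*Then $z'$ is a global minimum of (GP). If the test in Theorem 2 of Phillips and Rosen succeeds for the chosen basis, then these hypotheses hold with any $\eta>\max_jF_j$.*

*Proof.* Fix $z\in S_\tau$ and a block $H_r$, and put $k_j=\lfloor f_j(u_j)/\delta\rfloor$ for $j\in H_r$. Every integer vector $0\le k'\le k$ with $|k'|\le W$ is a pattern. By (6) and monotonicity of $f_j$, the point $z$ is feasible for its linear program.

If $|k|\ge W$, choose such a $k'$ with $|k'|=W$. Then (5) gives $\Gamma(k')\le L(z)\le\tau<g\theta\delta W$, contrary to (7). Thus $k$ itself is a pattern.

If $f_j(u_j)\ge\eta$, then $k_j\ge K$, so $f_j(u_j)<(k_j+1)\delta\le\theta k_j\delta$. Hence $\hat f_j(u_j)\le\theta k_j\delta$ in all cases, and

$$L(z)-\sum_{j\ \mathrm{light}}a_ju_j^+\ge\Gamma(k)\ge g\sum_{j\in H_r}\hat f_j(u_j)+\omega .$$

This is (4), and Theorem 1 applies.

Now suppose that the test of Phillips and Rosen succeeds. Then $z'$ is optimal, so (1) holds. Write $L=\sum_\nu L_\nu\sigma_\nu$, and let $I$ be the set of terms for which $x_i'$ is interior to its interval in $R$. Their test requires the least reduced cost of each nonbasic variable to be nonnegative, that is,

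$$L_\nu\ge\sum_{j\in I}\bar a_jw_{j\nu}^++\sum_{j\notin I}\bar a_jw_{j\nu}\quad\text{for all }\nu .$$

Multiplying by $\sigma_\nu$ and summing gives

$$L\ge\sum_{j\in I}\bar a_j\sum_\nu w_{j\nu}^+\sigma_\nu+\sum_{j\notin I}\bar a_ju_j\quad\text{on }\Omega .$$

If $j\notin I$ and $\bar a_j>0$, then $u_j\ge0$ on $\Omega$. Thus $\alpha_j=0$, and $\gamma_j=a_ju_j$ unless $j$ is discarded. Every summand on the right is therefore nonnegative, and is at least $q_j$ if $j$ is not discarded. When no term is heavy, the only pattern is the empty one and $\omega=0$, so (7) follows. □

## 3. Algorithm

The test has two integer parameters: the number of blocks $g$, with $1\le g\le s$, and the accuracy $K\ge1$.

**VerifyVertex**$(g,K)$:

1. Minimize $L$ over $\Omega$ and maximize each $u_j$ over $\Omega_0$. If the minimum is negative, or some $f_j$ is positive at the maximum of $u_j$, return "not optimal".
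2. For each level $\tau$, perform steps 3 to 6.
3. Compute $\alpha_j$, $\beta_j$ and $F_j$ by maximizing each $u_j$ over $\Omega_\tau$.
4. If **CheckLevel**$(\tau,\ 1+\max_jF_j)$ succeeds, pass to the next level.
5. If **CheckLevel**$(\tau,\ \tau/(6s(K+1)))$ succeeds, pass to the next level.
6. Return "undecided".
7. When all levels have been passed, accept $z'$.

End **VerifyVertex**.

Procedure **CheckLevel**$(\tau,\eta)$:

1. Divide the heavy terms into $g$ blocks of size at most $\lceil2n/g\rceil$.
2. Find the points $t_j(l)$ of (6) by bisection on $[0,\beta_j]$.
3. Compute $\Gamma(k)$ for every pattern of every block. Succeed if (7) always holds.

End **CheckLevel**.

Step 1 of **VerifyVertex** checks (1). By Theorem 2 the test is sound, and step 4 ensures that it accepts every vertex accepted by the test of Phillips and Rosen. The guarantee comes from step 5.

## 4. Error Bounds

The test errs in three ways. The partition costs a factor $g$, rounding costs a factor $\theta^2$, and the variables strictly between their bounds cost an additive amount of at most $3s\eta$. The threshold in step 5 is chosen so that one further factor $\theta$ covers this amount.

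**THEOREM 3.** *For integers $1\le g\le s$ and $K\ge1$,* **VerifyVertex**$(g,K)$ *accepts every $g(1+1/K)^3$-stable vertex, degenerate or not. Under the computational assumptions of Section 1, its running time is at most $2^{13K^2E/g}$ times a polynomial in $N$ and $K$.*

*Proof.* Suppose that $L\ge g\theta^3D$ on $\Omega$. Then (1) holds. Fix a level and take $\eta=\tau/(6s(K+1))$. If $S_\tau$ is empty, (7) is trivial. Otherwise the concave function

$$\Phi=L-\sum_{j\ \mathrm{light}}\gamma_j-g\theta^2\sum_{j\ \mathrm{heavy}}f_j(u_j)$$

attains its minimum over $S_\tau$ at a vertex $z$ of $S_\tau$.

At most one of the two slab inequalities is tight at $z$. Therefore at most $\min\{m+1,n\}\le2s$ of the $x_i$ are strictly between their bounds. Any other $x_i$ is at an end of its range on $\Omega_\tau$, so $\gamma_j=f_j$ for its terms. For an exceptional $x_i$, the sum of its light $\gamma_j$ is affine in $x_i$ and less than $\eta$ at both ends of the range, hence throughout it. Consequently

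$$\Phi(z)\ge L(z)-g\theta^2D(x)-2s\eta\ge\frac{L(z)}{K+1}-2s\eta\ge\frac{\tau}{2(K+1)}-2s\eta=s\eta .$$

Thus $\Phi\ge\omega$ on $S_\tau$.

At any feasible point of the program for a pattern $k$, (6) gives $\delta|k|\le\theta\sum_{j\ \mathrm{heavy}}f_j(u_j)$. By (5), that point satisfies

$$L-\sum_{j\ \mathrm{light}}q_j-g\theta\delta|k|\ge\Phi\ge\omega .$$

This proves (7), so the vertex is accepted.

For the running time, step 4 needs only one linear program per level. In step 5, $W=\lceil6K(K+1)s/g\rceil$, so $12s/g\le W\le13K^2s/g$. A block has size $\lambda\le3n/g$, so the number of its patterns is at most

$$\binom{\lambda+W}{W}\le\Big(3\Big(1+\frac{\lambda}{W}\Big)\Big)^W\le\Big(3\Big(1+\frac n{4s}\Big)\Big)^W\le\Big(\frac{4n}s\Big)^W\le2^{13K^2E/g}.$$

By convexity, $f_j(\beta_j+1)$ is a Lipschitz constant for $f_j$ on $[0,\beta_j]$. The points satisfying (6) therefore form an interval of length at least $\delta/((K+1)f_j(\beta_j+1))$, and bisection finds one in polynomially many steps. There are $2J$ levels, and every linear program has polynomial size. □

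**COROLLARY.** *Under the same assumptions, there are sound tests which accept whatever the test of Phillips and Rosen accepts and which have:*

*(a) for fixed $\varepsilon,\kappa>0$, polynomial running time and guarantee $(1+\varepsilon)\lceil\kappa E/\log N\rceil$;*

*(b) for fixed $\varepsilon>0$, polynomial running time and guarantee $1+\varepsilon$, if $m$ is fixed or $n=O(\log N)$;*

*(c) for any $\rho\ge2$, running time $2^{O(E/\rho)}N^{O(1)}$ and guarantee $\rho$.*

*Proof.* For (a), take $K=\lceil7/\varepsilon\rceil$ and $g=\min\{s,\lceil\kappa E/\log N\rceil\}$. Then $\theta^3\le1+\varepsilon$ and $E/g\le\max\{\log4n,\ \kappa^{-1}\log N\}$. In (b), $E\le\min\{m\log4n,\,2n\}=O(\log N)$, so (a) applies with a small $\kappa$. For (c), take $K=4$, for which $\theta^3<2$, and $g=\min\{s,\lfloor\rho/2\rfloor\}$. □

## 5. Example

Let $\rho\ge2$ and $B>2\rho$. Consider $\psi(x,y)=y-x^2/\rho$ on the pentagon

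$$y\ge|x|,\qquad y\ge(B+1)|x|-B,\qquad y\le B^2 .$$

A translation makes the variables nonnegative if desired. The vertices $(0,0)$, $(\pm1,1)$ and $(\pm B,B^2)$ lie on the parabola $y=x^2$. At $z'=(0,0)$ we have $L=y$ and $D=x^2/\rho$, so $z'$ is $\rho$-stable. By Theorem 3, **VerifyVertex**$(1,4)$ accepts it for every $B$. Three earlier tests, each applied once to the whole pentagon, all fail.

*Secants.* With the enclosing interval $R=[-B,B]$, inequality (3) reads $y\ge B|x|/\rho$. It is violated at $(1,1)$. Neither theorem of Phillips and Rosen applies.

*The concavity cut.* The two edges at $z'$, when extended, return to the value $\psi=0$ at $(\pm\rho,\rho)$. The cut therefore disposes only of the part $y\le\rho$ of the pentagon.

*RLT with a semidefinite constraint.* This relaxation replaces monomials by variables. It requires a positive semidefinite moment matrix and a nonnegative value for each product of two constraint slacks. Assign to $1,x,y,x^2,xy,y^2$ the values $1,\,0,\,1/B,\,1/2,\,0,\,B$. The moment matrix is positive definite. The slacks are $y\pm x$, $\ y+B\pm(B+1)x$ and $B^2-y$. With the least favorable signs, the six types of product have values

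$$B-\tfrac12,\qquad\tfrac12(B+1),\qquad\tfrac12(B^2+3),\qquad0,\qquad B^3-1,\qquad B^4-B .$$

The assignment is thus feasible, and its objective value is $1/B-1/(2\rho)<0$.

Since $\rho$ is arbitrary, none of these three tests has a finite guarantee.

## 6. Computational Limits

Many sufficient conditions assert the existence of multipliers, cuts or a branching tree. To cover these, a test is now allowed to read a certificate, and is said to accept a vertex if it does so for some certificate.

The *nondeterministic exponential time hypothesis* (NETH) states that, for some $\zeta>0$, unsatisfiable 3-CNF formulas in $v$ variables cannot be recognized in nondeterministic time $O(2^{\zeta v})$. It is the 3-CNF counterpart of the hypothesis of Carmosino et al. (2016). The *randomized* exponential time hypothesis makes the same statement for randomized algorithms with bounded error.

**THEOREM 4.** *Assume NETH. For every $a\ge1$ there is $\kappa>0$ with the following property. Let $m(n)\ge1$ be integer valued, let $\rho(n)\ge1$, and put $\chi(n)=E/\rho(n)$, where $E$ is computed from $m(n)$ and $n$. Suppose that, for all large $n$,*

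$$\chi(n)\ge\kappa^{-1}\log n,\qquad\chi(n+1)\le2\chi(n).$$

*Then no sound test can, for all large $n$, accept within time $2^{\kappa\chi(n)}N^a$ every $\rho(n)$-stable vertex of every problem with $n$ nonlinear variables and at most $m(n)$ rows.*

*This remains true for nondegenerate vertices, terms $\varphi_i$ with two linear pieces, and $N\le2^{6\kappa\chi(n)}$. For deterministic tests without certificates, the randomized hypothesis may replace NETH.*

In particular, take $\rho(n)=\kappa E/\log n$, supposing this is at least 1 for large $n$. Then no sound test with running time $N^a$ has guarantee $\kappa E/\log n$, even on problems with $N\le n^6$. This matches part (a) of the corollary up to a constant factor. Under NETH, the best polynomial time guarantee on problems of polynomial size thus has order $n/\log n$ when $m\ge n$. It has order $m$ when $m\to\infty$ with $m\le n^{1-\varepsilon}$.

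The proof starts from SUBSET SUM. An *instance of size $v$* consists of $v$ nonnegative integers and a nonnegative target $V_0$, with both their sum and $V_0$ less than $2^{2v}$. It is *solvable* if some subset sums to $V_0$.

The reduction combines four known devices:

- splitting an instance into a fixed number of lists (as in Pătraşcu and Williams 2010);
- random hashing of disperser type (see Zuckerman 2007);
- creating a gap by hashing or modular fingerprints (compare Marx 2013, and Karthik, Laekhanukit, and Manurangsi 2019);
- neighborliness of the moment curve (Gale 1963), which here keeps the number of rows small.

**LEMMA.** *For each integer $\ell\ge2$ there is $C$ such that the following holds for all large multiples $v$ of $\ell$. Put $M=2^{v/\ell}$, and let $s\le n\le M$ be positive integers with $E=s\log(4n/s)\ge Cv$. From an instance of size $v$, a randomized procedure constructs a problem (GP) of length $N\le M^3$, in time $M^{O(1)}$ with an absolute exponent. The problem has $n$ two-piece terms and at most $s$ rows, and the origin is a nondegenerate vertex. Moreover:*

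*(i) if the instance is solvable, the origin is never optimal;*

*(ii) otherwise the origin is $E/(Cv)$-stable with probability at least $7/8$.*

*Proof.* **Parameters.** Take $C\ge16\cdot8^\ell$, and put $P=\lfloor s/8^\ell\rfloor$. Since $s\ge Cv/(v/\ell+2)\ge C$, we have $P\ge s/(2\cdot8^\ell)$, and $P$ can be made as large as desired by increasing $C$. Let $Q$ be the largest power of two with $PQ^\ell\le n$. Since $(n/P)^{1/\ell}\ge8(n/s)^{1/\ell}$,

$$8\le Q\le M,\qquad Q\ge(4n/s)^{1/\ell}.$$

Put $T=\lceil3\log M/\log Q\rceil$ and $G=\lceil\log P\rceil+3$. Then $G\le v$ and $T\le4\log M/\log Q\le4vs/E$. Hence

$$\frac P{2T}\ge\frac E{16\cdot8^\ell v}\ge\frac E{Cv}. \tag{8}$$

**Hash functions.** Choose independent uniformly random maps $h_1,\dots,h_P:\{1,\dots,M\}\to\{1,\dots,Q\}$. Call the choice *good* if, for any $T$ of the maps and any prescribed values, fewer than $G$ arguments take all these values. The probability of a bad choice is at most

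$$P^TQ^TM^GQ^{-TG}\le8^{-T}\le1/8,$$

because each of $(8P)^T$, $Q^T$ and $M^G$ is at most $Q^{TG/3}$.

**Equations.** Divide the $v$ integers into $\ell$ groups of equal size. Number the subsets of group $k$ by $w=1,\dots,M$, and let $V_k(w)$ be their sums. Introduce variables $y_k(w)\ge0$ with $\sum_wy_k(w)=1$ for each $k$.

A *link of order $\nu$* is specified by integer valued maps $\pi_1,\dots,\pi_\ell$ on $\{1,\dots,M\}$ and a finite set $X\subset\mathbf Z^\ell$. It consists of new variables $\mu(\xi)\ge0$, $\xi\in X$, and the equations

$$\sum_{\xi\in X}\xi_k^{\,e}\,\mu(\xi)=\sum_w\pi_k(w)^e\,y_k(w)\qquad(1\le k\le\ell,\ \ 0\le e\le2\nu),$$

where $0^0=1$. Thus $\mu$ is a probability distribution, and its $k$th marginal has the same moments up to order $2\nu$ as the image of $y_k$ under $\pi_k$. This implies:

$(*)$ If either of these two distributions is supported on a set $Z$ with $|Z|\le\nu$, then so is the other.

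Indeed, the nonnegative polynomial $\prod_{\zeta\in Z}(t-\zeta)^2$ has mean zero under one distribution, and hence under both.

Two kinds of link are used.

- For each $r=1,\dots,P$ there is a *hash link* of order 1, with $\pi_k=h_r$ for all $k$ and $X=\{1,\dots,Q\}^\ell$.
- For each of $2\ell^2G^\ell$ distinct primes $q\in[M^{1/\ell},2M^{1/\ell}]$ there is a *prime link* of order $G$. Here $\pi_k(w)=V_k(w)\bmod q$, and $X$ is the set of $\xi\in\{0,\dots,q-1\}^\ell$ with $\sum_k\xi_k\equiv V_0\pmod q$.

These primes exist for large $v$ by the prime number theorem. Since $G=O(\log P)$, for sufficiently large $C$ the number of equations satisfies

$$\ell+3\ell P+2\ell^3G^\ell(2G+1)\le4\ell P .$$

**The problem.** Introduce a further variable $y_0\ge0$. Write each equation as $\Lambda(z)=\Lambda_0$, with $\Lambda$ linear and $\Lambda_0\in\{0,1\}$, and replace it by the two rows

$$3\,|\Lambda(z)-\Lambda_0y_0|\le1-y_0 .$$

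The nonlinear variables $x_i$ are the $PQ^\ell$ variables of the hash links, together with $n-PQ^\ell$ nonnegative dummy variables. One more row restricts twice the sum of the dummy variables to at most 1. There are at most $8\ell P+1\le8^\ell P\le s$ rows. Only the sign constraints are tight at the origin, so it is a nondegenerate vertex.

The rows imply that $y_0\le1$, and that the entries of each $y_k$ and each $\mu$ sum to at most $y_0+\frac23(1-y_0)$. Hence $\Omega$ is bounded and $x_i\le1$. Moreover, $x_i=1$ forces $y_0=1$, in which case all the equations hold exactly.

By Hadamard's inequality, compute an integer $\Delta\ge2$ bounding the denominators of all vertex coordinates. Set

$$\psi=\frac P2\,y_0-\sum_{i=1}^n\big(1-\Delta(1-x_i)\big)^+ .$$

For $z'=0$ we have $L=Py_0/2$, and $D$ is the displayed sum. At a vertex each $x_i$ either equals 1 or is at most $1-1/\Delta$. So at a vertex $D$ counts the $x_i$ equal to 1.

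There are at most $M$ rows and $Mv^{O(\ell)}$ variables. Each matrix entry has $v^{O(1)}$ bits, and $\Delta$ has $Mv^{O(1)}$ bits. The bounds on length and time follow.

**Proof of (i).** Suppose that $\sum_kV_k(w_k)=V_0$. Put $y_0=1$, concentrate $y_k$ at $w_k$, and concentrate each $\mu$ at $(\pi_1(w_1),\dots,\pi_\ell(w_\ell))$. Set the dummy variables to zero. This point is feasible and has $\psi=P/2-P<0$.

**Proof of (ii).** Suppose that the instance is unsolvable and the hash functions are good. Assume that some vertex has $D\ge T$. Then $y_0=1$, and $T$ different hash links have $\mu$ concentrated at one point. By $(*)$, each of the corresponding $T$ hash functions is constant on the support $Y_k$ of $y_k$. Thus $|Y_k|<G$ for every $k$.

For each tuple in $Y_1\times\dots\times Y_\ell$, the integer $\sum_kV_k(w_k)-V_0$ is nonzero and less than $2^{2v}$ in absolute value. It therefore has fewer than $2\ell^2$ prime divisors of size at least $M^{1/\ell}=2^{v/\ell^2}$. There are fewer than $G^\ell$ tuples, so one of the chosen primes $q$ divides none of these integers.

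In the link for $q$, take $\xi$ with $\mu(\xi)>0$. By $(*)$, for each $k$ there is $w_k\in Y_k$ with $\xi_k\equiv V_k(w_k)\pmod q$. Then $q$ divides $\sum_kV_k(w_k)-V_0$, a contradiction.

Every vertex thus has either $D=0\le L$, or $D<T$ and $L=P/2$. The concave function $L-(P/2T)D$ is nonnegative at all vertices, and hence on $\Omega$. Now (8) gives (ii). □

*Proof of Theorem 4.* The sparsification lemma (Impagliazzo, Paturi, and Zane 2001) states the following. For each $\epsilon>0$, a 3-CNF formula in $v'$ variables can be written, in time $2^{\epsilon v'}$ times a polynomial, as a disjunction of at most $2^{\epsilon v'}$ such formulas with $O_\epsilon(v')$ clauses each. The standard reduction (Cormen et al. 2009, Section 34.5.5) turns a formula with $v'$ variables and $c'$ clauses into an equivalent SUBSET SUM instance with $2(v'+c')$ integers, whose sum and target are below $10^{v'+c'}$.

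NETH therefore gives $\zeta'>0$ such that unsolvable instances of size $v$ cannot be recognized in nondeterministic time $O(2^{\zeta'v})$. The randomized hypothesis gives the corresponding randomized statement.

Take $\ell$ large in terms of $a$ and $\zeta'$, let $C$ be given by the lemma, and put $\kappa=1/(2C\ell)$. Suppose that a test as in the theorem exists. Given an instance of large size $v$, pad it with zeros so that $\ell$ divides $v$. For every pair $(s,n)$ allowed by the lemma, construct the problem and run the test at the origin for $M^{1+3a}$ steps. Declare the instance unsolvable if some run accepts. By (i) and soundness, this declaration is never wrong.

Suppose that the instance is unsolvable. Since $\chi(n)\to\infty$ and eventually $\chi(n+1)\le2\chi(n)$, there is an $n$, tending to infinity with $v$, such that

$$Cv\le\chi(n)\le2Cv .$$

Then $\log n\le\kappa\chi(n)\le v/\ell$, so $n\le M$. For $s=\min\{m(n),n\}$ we have $E=\rho(n)\chi(n)\ge Cv\rho(n)\ge Cv$. This pair is therefore tried, and by (ii) the origin is $\rho(n)$-stable with probability at least $7/8$. Also $N\le M^3\le2^{6\kappa\chi(n)}$. In that event the test accepts within $2^{\kappa\chi(n)}N^a\le M^{1+3a}$ steps.

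The total time is $M^{O(a)}=2^{O(av/\ell)}$, with an absolute implied constant. This is below $2^{\zeta'v}$ when $\ell$ is large enough. Guessing the hash functions and the certificate contradicts NETH. For a deterministic test without certificates, drawing the hash functions at random contradicts the randomized hypothesis. □

Theorem 4 concerns the full class (GP), and its construction uses steep piecewise linear terms. It makes no claim about subclasses such as quadratic objectives.

## References

Aubin, J.-P. and I. Ekeland (1976), Estimates of the Duality Gap in Nonconvex Optimization, *Mathematics of Operations Research* **1**, 225–245.

Bilu, Y. and N. Linial (2012), Are Stable Instances Easy?, *Combinatorics, Probability and Computing* **21**, 643–660.

Bonnet, É., M. Lampis, and V. Th. Paschos (2018), Time-Approximation Trade-offs for Inapproximable Problems, *Journal of Computer and System Sciences* **92**, 171–180.

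Carmosino, M. L., J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider (2016), Nondeterministic Extensions of the Strong Exponential Time Hypothesis and Consequences for Non-reducibility, *Proceedings of ITCS*.

Chalermsook, P., B. Laekhanukit, and D. Nanongkai (2013), Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses, *Proceedings of FOCS*.

Cormen, T. H., C. E. Leiserson, R. L. Rivest, and C. Stein (2009), *Introduction to Algorithms*, third edition, Cambridge: MIT Press.

Frieze, A. M. and M. R. B. Clarke (1984), Approximation Algorithms for the m-Dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses, *European Journal of Operational Research* **15**, 100–109.

Gale, D. (1963), Neighborly and Cyclic Polytopes, *Proceedings of Symposia in Pure Mathematics* **7**, 225–232.

Halldórsson, M. M. (2000), Approximations of Weighted Independent Set and Hereditary Subset Problems, *Journal of Graph Algorithms and Applications* **4**, 1–16.

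Ibarra, O. H. and C. E. Kim (1975), Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems, *Journal of the ACM* **22**, 463–468.

Illés, T. and Á. B. Nagy (2005), Sufficient Optimality Criterion for Linearly Constrained, Separable Concave Minimization Problems, *Journal of Optimization Theory and Applications* **125**, 559–575.

Impagliazzo, R., R. Paturi, and F. Zane (2001), Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* **63**, 512–530.

Karthik C. S., B. Laekhanukit, and P. Manurangsi (2019), On the Parameterized Complexity of Approximating Dominating Set, *Journal of the ACM* **66**(5).

Makarychev, K., Y. Makarychev, and A. Vijayaraghavan (2014), Bilu–Linial Stable Instances of Max Cut and Minimum Multiway Cut, *Proceedings of SODA*.

Marx, D. (2013), Completely Inapproximable Monotone and Antimonotone Parameterized Problems, *Journal of Computer and System Sciences* **79**, 144–151.

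Pătraşcu, M. and R. Williams (2010), On the Possibility of Faster SAT Algorithms, *Proceedings of SODA*.

Phillips, A. T. and J. B. Rosen (1993), Sufficient Conditions for Solving Linearly Constrained Separable Concave Global Minimization Problems, *Journal of Global Optimization* **3**, 79–94.

Qiu, Y. and E. A. Yıldırım (2023), Polyhedral Properties of RLT Relaxations of Nonconvex Quadratic Programs and Their Implications on Exact Relaxations, arXiv:2303.15073.

Ryoo, H. S. and N. V. Sahinidis (1996), A Branch-and-Reduce Approach to Global Optimization, *Journal of Global Optimization* **8**, 107–138.

Sherali, H. D. and C. H. Tuncbilek (1995), A Reformulation-Convexification Approach for Solving Nonconvex Quadratic Programming Problems, *Journal of Global Optimization* **7**, 1–31.

Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* **5**, 1437–1440.

Udell, M. and S. Boyd (2016), Bounding Duality Gap for Separable Problems with Linear Constraints, *Computational Optimization and Applications* **64**, 355–378.

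Zuckerman, D. (2007), Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3**, 103–128.
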